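# The Minimax Regret of Non-Stationary Representation Learning in Sequential Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays $S$ linear bandits of dimension $d$ in sequence, each for $N\ge d^2$ rounds, so that the horizon is $T=SN$. The task coefficients lie in an $r$-dimensional subspace that jumps at most $m-1$ times and otherwise drifts by a total amount $V$. For the unit-ball action set, coefficients whose norms are of constant order, and $r\ge2$, we prove that the minimax regret is

$$
\Theta\Big(\min\Big\{Sd\sqrt N,\;\; Sr\sqrt N+d\sqrt{mrT\log\big(e+\tfrac{T}{mrd^2}\big)}+(d^2V)^{2/5}\,T^{3/5}\Big\}\Big).
$$

No logarithmic factor is hidden. The rate is attained by a polynomial-time algorithm that knows only $d$ and $N$. It needs neither diverse tasks nor a separation between consecutive representations. The logarithm is necessary even for a static representation, and in that case it disappears when the tasks are diverse.

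## 1 Introduction

Experience from earlier tasks can tell an agent which few features matter, and so shorten exploration in later tasks. Such knowledge becomes outdated in several ways. In a recommendation system, one population of users may replace another, a single new taste may appear, or all tastes may shift slightly every day. A feature may also be faint at first and become important much later.

Qin, Menara, Oymak, Ching and Pasqualetti [1] modeled the first of these situations by sequential linear bandits drawn from $m$ environments, each with its own $r$-dimensional representation. In favorable cases, their main theorem gives regret $\tilde O(Sr\sqrt N+dr\sqrt{mSN})$. It requires every short run of tasks to span the current representation well (*task diversity*). It also requires all principal angles between consecutive representations to be bounded away from zero (*separation*). This paper removes both requirements, allows gradual changes, and determines the optimal regret up to a constant factor.

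**Related Work.** For a static representation, the known lower bound is $\Omega(Sr\sqrt N+d\sqrt{rT})$ [3, 6]. Yang et al. [4] state an upper bound that matches it up to logarithms for sequential unit-norm tasks, but Duong et al. [5] point out an invalid step in its proof. Without task diversity, [5] obtains $\tilde O(Sr\sqrt N+dr^{1/3}T^{2/3}+Sd^2+Nrd)$ in exponential time. The same authors recently obtained $\tilde O(Sr\sqrt N+dT^{2/3}+Sd^2+Nr)$ in polynomial time [6], and they leave the gap to the lower bound open. Both of these results concern one fixed representation of known dimension.

Khosravi and Huo [7] consider piecewise-constant subspaces in a different model, where the coefficient moves in every round. Their bound contains a $T^{2/3}$ term and uses eigenvalue and separation conditions. The exponents in our drift term also occur in a path-length lower bound for bandit convex optimization [8]. There the path is that of the comparator action. Here the optimal action may jump at every task, and only the subspace moves slowly.

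Several of our ingredients come from earlier work:

- Explore-then-commit on a learned subspace is used in [1, 3] and builds on [2]. Probing the orthogonal complement is from [1], and fully exploring randomly chosen tasks is used in [5, 6].
- Determinant potentials are applied to lifelong representation learning in [4] and to online leverage scores in [9]. Their discounted form appears in [10]. Adaptive look-back windows are classical [11].
- Our lower bounds use Assouad's method on consecutive phases, as is common for non-stationary bandits [12]. Geometrically growing inputs also force a logarithm in online row sampling [9].

**Contribution.** Theorem 1 bounds the regret of a single algorithm on every task sequence, in terms of a logarithmic length of any path of subspaces that approximates the tasks. In the model of [1], it reduces the cost of learning the representations by a factor $\sqrt r$. It also eliminates every term that depends on diversity or separation, and it does not require $r$ to be known. For a static representation, it replaces the term $dT^{2/3}$ of [6] by the optimal one.

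Theorem 2 gives lower bounds that match up to constants, for jumps and for drift. In particular, the lower bound of [3, 6] is not tight: the lack of diversity costs the square root of a logarithm.

The main new device is a scalar feedback loop that sets both the exploration rate and the dimension of the learned representation. It takes the place of change detection, and it loses no logarithmic factor.

**Organization.** Section 2 describes the model. Section 3 gives the policy used within a task, and Section 4 shows how the representation is tracked. Section 5 combines them and proves the main theorems. Section 6 works out examples, and Section 7 concludes. The lemmas are proved in the Appendix.

**Notation.** For a matrix $A$, we write $\sigma_i(A)$ for its $i$th largest singular value, $\|A\|$ for its spectral norm and $\|A\|_*$ for its nuclear norm. For a subspace $U$, $Q_U$ is the orthogonal projector onto $U^\perp$. If $B,B'\in\mathbb R^{d\times r}$ have orthonormal columns, the sines of their principal angles are

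$$\sin\phi_i(B,B')=\sigma_i\big((I-B'B'^\top)BB^\top\big),\qquad i=1,\dots,r .$$

For $W\succeq0$, let $\mathrm{df}(W)=\operatorname{tr}\big(W(I+W)^{-1}\big)$. We write $x_+=\max\{x,0\}$, and $f\lesssim g$ if $f\le Cg$ for a universal constant $C$. Logarithms are natural.

## 2 Problem Setup

In round $t=1,\dots,T=SN$, the agent takes an action $x_t\in\mathcal A$ and observes

$$y_t=x_t^\top\theta_{\lceil t/N\rceil}+\eta_t .$$

The coefficients $\theta_1,\dots,\theta_S\in\mathbb R^d$ are unknown and fixed in advance. The noises are independent of one another and of the agent's internal randomness. They are $1$-sub-Gaussian, that is, $\mathbb Ee^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all real $\lambda$. The regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A}x^\top\theta_{\lceil t/N\rceil}-x_t^\top\theta_{\lceil t/N\rceil}\Big).$$

The following assumption is in force throughout.

**Assumption 1.** (a) $\mathcal A$ is the Euclidean unit ball. (b) $0<\theta_{\min}\le\|\theta_s\|\le1$ for all $s$. (c) $d\ge8$ and $N\ge d^2$.

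Parts (a) and (b) are a normalized form of Assumption 1 in [1]. An ellipsoid $\{x:x^\top M^{-1}x\le1\}$ reduces to the ball if we replace $\theta_s$ by $M^{1/2}\theta_s$ and scale the rewards down if necessary. This preserves the dimensions of the representations. Angles are measured after this change of coordinates.

Playing the tasks independently has regret of order $Sd\sqrt N$ [2], and $N\ge d^2$ is the range in which this baseline is nontrivial. The exploration phase of [1] needs the same condition whenever its diversity window is at most $r^2$.

**Representation Paths.** Let $\mathcal I$ be a block of $\tau$ consecutive tasks. A *path* for $\mathcal I$, of dimension $r\ge1$ and resolution $\delta>0$, is a sequence of matrices $B_s\in\mathbb R^{d\times r}$ with orthonormal columns such that

$$\|\theta_s-B_sB_s^\top\theta_s\|\le\delta\qquad\text{for all }s\in\mathcal I.$$

Its *logarithmic length* is

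$$
J=r\log\Big(1+\frac1\delta\Big)+\sum_{s:\ s,s+1\in\mathcal I}\ \sum_{i=1}^r\log\Big(1+\frac{\sin\phi_i(B_s,B_{s+1})}{\delta}\Big).\tag{1}
$$

Angles below the resolution are thus charged linearly, and larger ones logarithmically. The *complexity* of the block is the infimum over all paths, of all dimensions and resolutions,

$$
\mathcal C(\mathcal I)=\inf\Big\{\tau r\sqrt N+\tau N\delta^2+d\sqrt{\tau NJ}\Big\}.\tag{2}
$$

**Two Classes of Environments.** A sequence is *piecewise stationary with profile* $(\tau_k,r_k)_{k=1}^m$ if it splits into $m$ consecutive blocks, where the $\tau_k$ tasks of block $k$ lie in a subspace of dimension $r_k$. This is the model of [1] without diversity or separation.

A sequence belongs to $\mathcal S(r,m,V)$ if $\theta_s\in\mathrm{Span}(B_s)$ for matrices $B_s\in\mathbb R^{d\times r}$ with orthonormal columns, and

$$\sum_{s\notin E}\ \sum_{i=1}^r\sin\phi_i(B_s,B_{s+1})\le V$$

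for some set $E\subseteq\{1,\dots,S-1\}$ of at most $m-1$ jump times.

## 3 Representation Transfer: Within-task Policy

Set $b=\lfloor\sqrt N/8\rfloor$, so that $b\ge\sqrt N/16$, and let $\vartheta_s=\sqrt b\,\theta_s$. To *query* a vector $z\in\mathcal A$, the agent draws a uniform sign $\varsigma$, plays $\varsigma z$ for $b$ rounds, and multiplies the sum of the rewards by $\varsigma/\sqrt b$. The answer is $z^\top\vartheta_s+\zeta$. Given the past, $\zeta$ is symmetric and $1$-sub-Gaussian, so its variance is at most $1$.

Algorithm 1 plays one task using a subspace $U$, which may be wrong. A *probe* gives a cheap, noisy measurement of how much of the task $U$ misses. A *guard* switches to full exploration when $U$ misses a great deal. Let $\chi(x)=\max\{-1,\min\{1,x/3\}\}$.

> **Algorithm 1: Guarded Representation Transfer, GRepT$(U,Z)$**
>
> **Input:** a subspace $U$ and a flag $Z\in\{0,1\}$.
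>
> 1. *Probe.* Draw $z$ uniformly from the unit sphere. Query $Q_Uz$ twice, with answers $o,o'$. Set $\xi=\chi(o)\chi(o')$.
> 2. *Guard.* Perform the following run twice. Draw a fresh uniform $z$. Query $Q_Uz$ until the average of this run's answers lies in $[-2,2]$, but at most $d$ times. Raise an alarm if the average never lies in $[-2,2]$.
> 3. *Explore.* If $Z=1$ or an alarm was raised, let $(a_i)$ be the standard basis of $\mathbb R^d$. Otherwise let it be an orthonormal basis of $U$. Query each $a_i$ once, with answer $o_i$, and set $\hat\vartheta=\sum_io_ia_i$.
> 4. *Commit.* Play $\hat\vartheta/\|\hat\vartheta\|$ in the remaining rounds (any action if $\hat\vartheta=0$).
>
> **Output:** $\xi$ and $\hat\vartheta$.

There are at most $3d+2$ queries. By Assumption 1(c), they take at most $N/2$ rounds.

**Lemma 1 (Guarantees of GRepT).** *Play task $s$ with GRepT$(U,Z)$, and let $\rho=\min\{1,\|Q_U\vartheta_s\|^2/d\}$. Conditionally on the past and on $(U,Z)$:*

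1. *$\rho/128\le\mathbb E\xi\le\rho$.*
2. *The expected regret on the task is $\lesssim\theta_{\min}^{-1}\sqrt N\,(1+\dim U+d\rho+dZ)$.*
3. *If $Z=1$, then $v^\top(\hat\vartheta-\vartheta_s)$ is $1$-sub-Gaussian for every unit vector $v$.*

## 4 Tracking Environment Changes

The agent stores $\hat\vartheta$ exactly when $Z=1$. Let $\hat\vartheta_{(1)},\dots,\hat\vartheta_{(n)}$ be the estimates stored so far, and let $\vartheta_{(1)},\dots,\vartheta_{(n)}$ be their true values. With $\gamma=1-1/d$, define the discounted windows of length $h\in\{0,\dots,n\}$ by

$$
\hat W_{n,h}=\frac1d\sum_{j=n-h+1}^n\gamma^{n-j}\hat\vartheta_{(j)}\hat\vartheta_{(j)}^\top,\qquad
W_{n,h}=\frac1d\sum_{j=n-h+1}^n\gamma^{n-j}\vartheta_{(j)}\vartheta_{(j)}^\top .
$$

Algorithm 2 looks as far back as a given dimension budget permits.

> **Algorithm 2: Representation Window, RepW$(\bar r)$**
>
> 1. Find the largest $h\le n$ such that $\hat W_{n,h}$ has at most $\bar r$ eigenvalues greater than $49$.
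> 2. Return the span $U$ of the corresponding eigenvectors.

The choice $h=0$ is always feasible, and $\dim U\le\bar r$. Let $g_j=\hat\vartheta_{(j)}-\vartheta_{(j)}$, with $g_j=0$ if fewer than $j$ estimates are ever stored. Let $\mathcal G_n$ be the event

$$\Big\|\frac1d\sum_{j\le n}\gamma^{n-j}g_jg_j^\top\Big\|\le36 .$$

**Lemma 2 (Accuracy of the learned representation).** *For every $n$, $\Pr[\mathcal G_n^c]\le d^{-2}$. Suppose that $n$ estimates are stored and $\mathcal G_n$ holds. Then, for every $h\le n$ with $2\,\mathrm{df}(W_{n,h})\le\bar r$, the output of RepW$(\bar r)$ satisfies*

$$\|Q_Uv\|^2\le170\,v^\top(I+W_{n,h})^{-1}v\qquad\text{for all }v\in\mathbb R^d .$$

The lemma gives accuracy in the directions that past tasks have used, so it needs no diversity. It holds for all admissible windows at once, so the agent never has to locate a change.

The next lemma bounds the quantities in Lemma 2 along a block. It is deterministic and holds for any selection of tasks.

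**Lemma 3 (Cost of following a path).** *Let a block $\mathcal I$ have a path with parameters $(r,\delta,J)$, and let $s_1<\dots<s_n$ be in $\mathcal I$. Define $W_0=0$ and $W_j=\gamma W_{j-1}+\vartheta_{s_j}\vartheta_{s_j}^\top/d$. Then*

$$
\sum_{j=1}^n\Big(\min\Big\{1,\frac{\vartheta_{s_j}^\top(I+W_{j-1})^{-1}\vartheta_{s_j}}{d}\Big\}+\frac{\mathrm{df}(W_{j-1})}{d}\Big)\le40J+\frac{5n(r+12b\delta^2)}{d}.
$$

## 5 The Main Algorithm: SR-RepL

### 5.1 SR-RepL

The self-regulating representation learning algorithm (SR-RepL) maintains an exploration rate $p_s$. The rate rises when the probe reports an error greater than $p_s$, and falls when it reports a smaller one. The dimension budget is $dp_s$, so exploring the learned subspace costs no more, on average, than collecting new estimates.

> **Algorithm 3: SR-RepL**
>
> **Input:** $d$, $N$. **Initialize:** $u_1=8$ and no stored estimates.
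>
> For each task $s=1,2,\dots$:
>
> 1. Set $p_s=8/u_s$ and $U_s=\mathrm{RepW}(dp_s)$.
> 2. Draw $Z_s\sim\mathrm{Bernoulli}(p_s)$ and obtain $(\xi_s,\hat\vartheta_s)$ from GRepT$(U_s,Z_s)$.
> 3. If $Z_s=1$, store $\hat\vartheta_s$.
> 4. Set $u_{s+1}=u_s+p_s-\xi_s$.

We have $|\xi_s|\le1$, and $u+8/u-1\ge8$ for $u\ge8$. Hence $u_s\ge8$ and $p_s\le1$ at all times. Each task requires at most $S$ eigendecompositions of $d\times d$ matrices.

**Theorem 1 (Upper bound of SR-RepL).** *For every task sequence and every partition of the tasks into consecutive blocks $\mathcal I_1,\dots,\mathcal I_m$, SR-RepL satisfies*

$$
\mathbb E[R_T]\lesssim\frac1{\theta_{\min}}\sum_{k=1}^m\min\big\{|\mathcal I_k|\,d\sqrt N,\ \mathcal C(\mathcal I_k)\big\}.
$$

The partition and the paths enter only the analysis. To specialize the theorem, define

$$
\mathcal R(\tau,r)=\min\Big\{\tau d\sqrt N,\ \tau r\sqrt N+d\sqrt{r\tau N\log\big(e+\tfrac{\tau N}{rd^2}\big)}\Big\},
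$$

$$
\mathcal R^*(r,m,V)=\min\Big\{Sd\sqrt N,\ Sr\sqrt N+d\sqrt{mrT\log\big(e+\tfrac{T}{mrd^2}\big)}+(d^2V)^{2/5}T^{3/5}\Big\}.
$$

**Corollary 1.** *SR-RepL satisfies:*

*(a) $\mathbb E[R_T]\lesssim\theta_{\min}^{-1}\sum_k\mathcal R(\tau_k,r_k)$ on every piecewise stationary sequence with profile $(\tau_k,r_k)_{k=1}^m$;*

*(b) $\mathbb E[R_T]\lesssim\theta_{\min}^{-1}\mathcal R^*(r,m,V)$ on every sequence in $\mathcal S(r,m,V)$.*

*Proof.* For (a), use a constant path in block $k$ with $\delta=(r_kd^2/(\tau_kN))^{1/4}$. For (b), use a single block. Its path has $J\le mr\log(1+1/\delta)+V/\delta$. Substitute $\delta=\max\{(mrd^2/T)^{1/4},(d^2V/T)^{1/5}\}$ into (2). ∎

Neither bound can be improved, even by an agent that is told the parameters of the class.

**Theorem 2 (Lower bounds).** *Let the noise be standard Gaussian, and fix any policy.*

*(a) For every profile with $2\le r_k\le d$, some piecewise stationary sequence of unit vectors with this profile has $\mathbb E[R_T]\gtrsim\sum_k\mathcal R(\tau_k,r_k)$.*

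*(b) For all $2\le r\le d$, $1\le m\le S$ and $V\ge0$, some sequence of unit vectors in $\mathcal S(r,m,V)$ has $\mathbb E[R_T]\gtrsim\mathcal R^*(r,m,V)$.*

**Remark 1 (Performance comparison).** Theorem 3 of [1] contains the terms $Sr\sqrt N+\sum_kdr\sqrt{\tau_kN}$, up to logarithms. It has further terms that depend on the diversity parameters, and a probing cost of order $S(d-r)/\kappa^2$, where $\kappa$ is the smallest sine between consecutive representations. Corollary 1(a) replaces $dr$ by $d\sqrt r$ and has none of the further terms. Moreover, (1) is increasing in the angles, so smaller changes only improve our bound.

### 5.2 Analysis of Theorem 1

Let $\mathbb E_s$ denote expectation given everything that happened before $Z_s$ is drawn. Let $\rho_s=\min\{1,\|Q_{U_s}\vartheta_s\|^2/d\}$. We first reduce the regret to $\sum_s\mathbb Ep_s$, and then bound this sum on each block.

**Proof of Theorem 1.**

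*Step 1: reduction to the exploration rates.* Summing the updates of $u_s$ and using $u_{S+1}\ge u_1$ gives $\sum_s\xi_s\le\sum_sp_s$. By Lemma 1(1), $\sum_s\mathbb E\rho_s\le128\sum_s\mathbb Ep_s$. Since $\dim U_s\le dp_s$ and $\mathbb E_sZ_s=p_s$, Lemma 1(2) yields

$$
\mathbb E[R_T]\lesssim\frac{\sqrt N}{\theta_{\min}}\Big(S+d\sum_{s=1}^S\mathbb Ep_s\Big).\tag{3}
$$

*Step 2: a threshold above which the representation is accurate.* Fix a block $\mathcal I$ of length $\tau$ and a path for it with parameters $(r,\delta,J)$. Let $A_s$ be the noiseless window $W_{n,h}$ at the start of task $s$ that contains exactly the stored tasks of $\mathcal I$. Thus $A_s=0$ at the first task of $\mathcal I$. Afterwards, $A_{s+1}=\gamma A_s+\vartheta_s\vartheta_s^\top/d$ if $Z_s=1$, and $A_{s+1}=A_s$ otherwise. Define

$$
L_s=\min\Big\{1,\frac{\vartheta_s^\top(I+A_s)^{-1}\vartheta_s}d\Big\},\qquad q_s=\frac{1+\sqrt N\delta^2+2\,\mathrm{df}(A_s)}d .
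$$

Let $\iota_s$ be the indicator that $\mathcal G_n$ fails, where $n$ is the total number of estimates stored before task $s$. If $p_s>q_s$, the budget $dp_s$ exceeds $2\,\mathrm{df}(A_s)$. Lemma 2 therefore gives

$$\rho_s\mathbf 1\{p_s>q_s\}\le170L_s+\iota_s .\tag{4}$$

The function $\mathrm{df}$ is monotone in the semidefinite order, and $\mathrm{df}(\gamma A)\ge\gamma\,\mathrm{df}(A)$. Hence $q_{s+1}\ge\gamma^{Z_s}q_s$.

*Step 3: a potential for the feedback loop.* Define

$$\Psi(u,q)=\int_u^\infty(8/v-q)_+\,dv\ \ge0 .$$

With $p=8/u$, this equals $8[\log(p/q)-1+q/p]$ if $p>q$, and $0$ otherwise. It follows that $-8\le q\,\partial_q\Psi\le0$. Since $\log(1/\gamma)\le2/d$,

$$\Psi(u_{s+1},q_{s+1})\le\Psi(u_{s+1},q_s)+16Z_s/d .$$

On $[u_s-1,\infty)$, the derivative $\partial_u\Psi=-(8/u-q)_+$ is Lipschitz in $u$ with constant $8/(u_s-1)^2\le8p_s^2/49$. Since $u_{s+1}-u_s=p_s-\xi_s\in[-1,2]$,

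$$\Psi(u_{s+1},q_s)\le\Psi(u_s,q_s)-(p_s-q_s)_+(p_s-\xi_s)+\tfrac12p_s^2 .$$

Write $\Psi_s=\Psi(u_s,q_s)$. Combine the last two displays and take conditional expectations. Using $(p_s-q_s)_+p_s\ge p_s^2-p_sq_s$, $\mathbb E_s\xi_s\le\rho_s$, $q_s\ge1/d$ and (4), we obtain

$$
\tfrac12p_s^2\le\Psi_s-\mathbb E_s\Psi_{s+1}+17p_sq_s+170p_sL_s+p_s\iota_s .\tag{5}
$$

At the first task of $\mathcal I$, we have $p_s\le1$ and $q_s\ge\delta^2$, the latter because $N\ge d^2$. At that task, therefore, $\Psi_s\le16\log(1+1/\delta)\le16J$.

*Step 4: summation over a block.* Let $\bar n=\sum_{s\in\mathcal I}\mathbb Ep_s$ and $\Gamma_{\mathcal I}=\sum_{s\in\mathcal I}\mathbb E[p_s\iota_s]$. Both $L_s$ and $A_s$ are determined before $Z_s$ is drawn. Applying Lemma 3 to the realized set of stored tasks gives

$$
\mathbb E\sum_{s\in\mathcal I}p_s\Big(L_s+\frac{\mathrm{df}(A_s)}d\Big)=\mathbb E\sum_{s\in\mathcal I}Z_s\Big(L_s+\frac{\mathrm{df}(A_s)}d\Big)\lesssim J+\bar n\,\frac{r+\sqrt N\delta^2}d .
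$$

Summing (5) over $\mathcal I$ and using the Cauchy–Schwarz inequality, we get

$$
\frac{\bar n^2}\tau\le\sum_{s\in\mathcal I}\mathbb Ep_s^2\lesssim J+\Gamma_{\mathcal I}+\bar n\,\frac{r+\sqrt N\delta^2}{d}.
$$

Solving this quadratic inequality gives

$$\bar n\lesssim\sqrt{\tau J}+\sqrt{\tau\Gamma_{\mathcal I}}+\tau(r+\sqrt N\delta^2)/d .$$

Neither $\bar n$ nor $\Gamma_{\mathcal I}$ depends on the path, and $\bar n\le\tau$. Hence

$$
d\sqrt N\,\bar n\lesssim\min\{\tau d\sqrt N,\ \mathcal C(\mathcal I)\}+d\sqrt{N\tau\Gamma_{\mathcal I}}.\tag{6}
$$

*Step 5: summation over the partition.* Each value of the number of stored estimates occurs at most once among the tasks with $Z_s=1$. Thus

$$\sum_k\Gamma_{\mathcal I_k}=\mathbb E\sum_sZ_s\iota_s\le\sum_{n=0}^{S-1}\Pr[\mathcal G_n^c]\le S/d^2 .$$

By Cauchy–Schwarz, the last terms of (6) add up to at most $S\sqrt N$. Substitute (6) into (3). The terms $S\sqrt N$ are absorbed, because the $k$th minimum is at least $|\mathcal I_k|\sqrt N$. ∎

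### 5.3 Analysis of Theorem 2

All our hard instances come from one construction. Take positive integers $D\le d-1$, $K$ and $n$, and real coefficients $(c_{l,j})_{l,j=1}^K$ such that, for every $l$,

$$
c_{l,l}=1,\qquad|c_{l,j}|\le4^{l-j}\ \text{ for }j>l,\qquad\sqrt D\,n^{-1/4}\sum_j|c_{l,j}|\le\sqrt3 .\tag{7}
$$

Let $\varepsilon=n^{-1/4}/16$. For independent uniform $\omega_1,\dots,\omega_K\in\{\pm1\}^D$, set

$$
v_l=\Big(1,\ \varepsilon\sum_jc_{l,j}\omega_j,\ 0,\dots,0\Big)\in\mathbb R^d,\qquad\theta^{(l)}=v_l/\|v_l\| .
$$

**Lemma 4 (Regret over $K$ phases).** *Suppose an agent plays $\theta^{(1)},\dots,\theta^{(K)}$ in this order, each for $n$ rounds, with standard Gaussian noise. Then its expected regret, averaged over $\omega$, is $\gtrsim KD\sqrt n$.*

The logarithm arises by presenting the same direction repeatedly, four times more strongly each time. The accuracy that sufficed in one phase is insufficient in the next, so the agent pays for this direction again.

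**Proof of Theorem 2.** Below, $n$ is always a multiple of $N$, and any leftover tasks repeat the last coefficient. Since $n\ge d^2$, the identity matrix $(c_{l,j})=I$ always satisfies (7).

*(a)* Consider one block with parameters $(\tau,r)$. We give two distributions on its tasks.

For the first, take $D=r-1$, $K=\tau$, $n=N$ and $(c_{l,j})=I$. The tasks lie in an $r$-dimensional coordinate subspace. Lemma 4 gives regret $\gtrsim\tau r\sqrt N$.

For the second, let $X=\tau N/(rd^2)$ and

$$H=\max\{1,\lfloor\tfrac17\log X\rfloor\},\quad D=d-1,\quad K=\min\{\tau,(r-1)H\},\quad n=N\lfloor\tau/K\rfloor .$$

Split the $K$ phases into at most $r-1$ consecutive groups of size at most $H$. Set $c_{l,j}=4^{l-j}$ if $l$ and $j$ are in the same group, and $c_{l,j}=0$ otherwise. The tasks of one group lie in the span of the first coordinate vector and $(0,\sum_{j\in\text{group}}4^{-j}\omega_j)$. All the tasks therefore span at most $r$ dimensions.

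Since $\sum_j|c_{l,j}|\le4^H/3$, condition (7) holds if $256^Hd^2\le729n$. For $H=1$, this follows from $n\ge d^2$. For $H\ge2$, we have $X\ge e^{7H}\ge2H\cdot256^H$, and so

$$n\ge\frac{\tau N}{2K}\ge\frac{Xd^2}{2H}\ge256^Hd^2 .$$

Because $H\gtrsim\log(e+X)$, Lemma 4 gives regret

$$\gtrsim d\sqrt{K\tau N}\gtrsim\min\big\{\tau d\sqrt N,\ d\sqrt{r\tau N\log(e+X)}\big\}.$$

One of the two distributions thus forces regret $\gtrsim\mathcal R(\tau,r)$. Now draw the $m$ blocks independently from such distributions. Given the earlier blocks and their history, the agent is a randomized policy for block $k$. The average regrets therefore add, and some realization attains at least their sum.

*(b)* Apply (a) with $m$ blocks of dimension $r$ and length at least $\lfloor S/m\rfloor\ge S/(2m)$. This gives regret $\gtrsim\mathcal R^*(r,m,0)$.

Let $K_0=\frac12(V^4T/d^2)^{1/5}$, so that the drift term equals $d\sqrt{2K_0T}$. If $r>d/2$ or $K_0<1$, then $\mathcal R^*(r,m,V)\lesssim\mathcal R^*(r,m,0)$ and we are done. Otherwise take

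$$D=d-r,\quad K=\min\{S,\lfloor K_0\rfloor\},\quad n=N\lfloor S/K\rfloor\ge T/(2K),\quad(c_{l,j})=I .$$

Let the columns of $B_s$ be $\theta_s$ and the last $r-1$ coordinate vectors. Each change of phase has at most one nonzero principal angle, and its sine is at most $\|v_l-v_{l+1}\|\le2\varepsilon\sqrt D$. The total drift is at most

$$2K\sqrt d\,(2K/T)^{1/4}\le(2K_0)^{5/4}d^{1/2}T^{-1/4}=V .$$

Lemma 4 gives regret $\gtrsim d\sqrt{KT}\gtrsim\min\{Sd\sqrt N,(d^2V)^{2/5}T^{3/5}\}$. The larger of the two lower bounds is $\gtrsim\mathcal R^*(r,m,V)$. ∎

## 6 Illustrative Examples

The following examples are analytical. We treat $\theta_{\min}$ as a constant.

**The Price of Non-diverse Tasks.** Consider a static representation $B$. The diversity assumption of [1] asks that every run of $\ell$ consecutive tasks satisfy $\sum_s\theta_s\theta_s^\top\succeq(\ell\nu/r)BB^\top$. Appendix E shows that, if $\ell=O(r)$ and $\nu=\Omega(1)$, an agent that knows $S$, $r$ and $\ell$ attains $O(Sr\sqrt N+d\sqrt{rT})$. For $r=2$, $S=d$ and $N=d^2$, this is $O(d^{5/2})$. Without diversity, the minimax regret for the same parameters is $\Theta(d^{5/2}\sqrt{\log d})$. The two problems therefore differ by an unbounded factor.

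**Partial Changes.** Suppose that each of $m-1$ changes replaces only one of $r\ge2$ basis vectors. Consecutive representations then intersect, so $\kappa=0$ and the theorem of [1] does not apply. Here $J\le(r+m)\log(1+1/\delta)$, and Theorem 1 gives regret

$$O\Big(Sr\sqrt N+d\sqrt{(r+m)T\log\big(e+\tfrac{T}{(r+m)d^2}\big)}\Big).$$

The product $mr$ is replaced by the sum $r+m$.

**Recurring Environments.** Suppose that the tasks alternate arbitrarily among $K$ representations of dimension $r$. Applying Corollary 1(a) to their joint span gives regret $O(\mathcal R(S,\min\{d,Kr\}))$, whatever the number of changes.

**Slow Rotation.** Suppose that the representation moves at every task, with average speed $V/S$. The drift term is at most the oracle cost $Sr\sqrt N$ exactly when $V/S\le r^{5/2}d^{-2}N^{-1/4}$. Below this speed, the drift does not change the order of the minimax regret.

## 7 Concluding Remarks

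We determined, up to constants, the minimax regret of sequential linear bandits whose representation jumps and drifts. One efficient algorithm attains it without knowing the dimension of the representation, the number of tasks, or the amount of change.

Our results concern expected regret, ellipsoidal action sets and tasks of length $N\ge d^2$. The lower bounds require $r\ge2$, and we do not claim that the dependence on $\theta_{\min}$ is optimal. Natural next questions are the exact rates for shorter tasks and the optimal dependence on the number of recurring environments.

## Appendix

### A. Proof of Lemma 1

Write $\theta=\theta_s$, $\vartheta=\vartheta_s$ and $\beta=\|Q_U\vartheta\|^2/d$, so that $\rho=\min\{1,\beta\}$. Let $x=z^\top Q_U\vartheta$ with $z$ uniform on the sphere. A coordinate of $z$ has second moment $1/d$ and density at most $\sqrt{d/(2\pi)}\le\sqrt d/2$. Hence

$$\mathbb Ex^2=\beta,\qquad\Pr[|x|\le t]\le t/\sqrt\beta\quad(\text{if }\beta>0).\tag{8}$$

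*Part 1.* For a query noise $\zeta$, let $f(x)=\mathbb E\chi(x+\zeta)$. Since $\zeta$ is symmetric, $f$ is odd and

$$f(x)=\frac13\int_0^x\Pr[|t+\zeta|<3]\,dt .$$

By Chebyshev's inequality, the integrand is at least $3/4$ on $[0,1]$. So $f(x)$ has the sign of $x$, and $\frac14\min\{1,|x|\}\le|f(x)|\le\min\{1,|x|\}$. The two answers of the probe are independent given $z$. Therefore

$$\tfrac1{16}\mathbb E\min\{1,x^2\}\le\mathbb E\xi\le\mathbb E\min\{1,x^2\}\le\rho .$$

By (8), $|x|\ge\sqrt\beta/2$ with probability at least $1/2$. Thus $\mathbb E\min\{1,x^2\}\ge\rho/8$, which gives the lower bound.

*Part 2.* Consider one run of the guard, conditionally on the history at its start. For $l\le d$, let $\bar\zeta_l$ be the average noise of its first $l$ queries, defined as if the run never stopped. These variables are independent of $z$, and $\Pr[|\bar\zeta_l|>t]\le2e^{-lt^2/2}$.

If the $l$th average answer is outside $[-2,2]$, then $|x|>1$ or $|\bar\zeta_l|>1$. This has probability at most $\rho+2e^{-l/2}$. The run therefore uses at most $5+d\rho$ queries in expectation, and it raises an alarm with probability at most $\rho+2e^{-d/2}$.

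If the run raises no alarm, then $|x|\le2+\max_l|\bar\zeta_l|$. The tail bound gives $\mathbb E\bar\zeta_l^4\le16/l^2$, so

$$\mathbb E\max_l|\bar\zeta_l|\le\Big(\sum_{l\ge1}16/l^2\Big)^{1/4}<3 .$$

For $\beta>0$, (8) shows that the run raises no alarm with probability at most $5/\sqrt\beta$. Applying this to both runs gives

$$\|Q_U\vartheta\|^2\,\Pr[\text{no alarm}]\le d\min\{\beta,25\}\le25d\rho ,$$

which also holds when $\beta=0$.

In Step 3, full exploration uses $d$ queries and has mean squared error at most $d$. Exploration of $U$ uses $\dim U$ queries and has mean squared error at most $\dim U+\|Q_U\vartheta\|^2$. Let $n_{\rm q}$ be the total number of queries. Since $de^{-d/2}\le1$, we conclude that

$$\mathbb E\big[n_{\rm q}+\|\hat\vartheta-\vartheta\|^2\big]\lesssim1+\dim U+d\rho+dZ .$$

A query costs regret at most $2b$. With $\hat\theta=\hat\vartheta/\sqrt b$, a commitment round costs

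$$\frac{\|\theta\|}2\Big\|\frac{\hat\theta}{\|\hat\theta\|}-\frac\theta{\|\theta\|}\Big\|^2\le\frac{2\|\hat\theta-\theta\|^2}{\|\theta\|}.$$

The last expression also bounds the cost when $\hat\theta=0$. Since $N/b\le16\sqrt N$, the regret on the task is at most

$$\frac{32\sqrt N}{\theta_{\min}}\big(n_{\rm q}+\|\hat\vartheta-\vartheta\|^2\big).\tag{9}$$

Taking expectations proves Part 2.

*Part 3.* If $Z=1$, then given the history at the start of Step 3, the coordinates of $\hat\vartheta-\vartheta$ are independent and $1$-sub-Gaussian. ∎

### B. Proof of Lemma 2

A $1$-sub-Gaussian variable $\zeta$ satisfies $\mathbb Ee^{\lambda\zeta^2}\le(1-2\lambda)^{-1/2}\le e^{2\lambda}$ for $0\le\lambda\le1/4$. Fix a unit vector $v$, and let $\Sigma=\sum_{j\le n}\gamma^{n-j}g_jg_j^\top$. Apply Lemma 1(3) successively at the stored tasks. Since $\sum_{i\ge0}\gamma^i=d$, we get $\mathbb E\exp(v^\top\Sigma v/4)\le e^{d/2}$. Hence $\Pr[v^\top\Sigma v>18d]\le e^{-4d}$.

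The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|\Sigma\|$ is at most twice the maximum of $v^\top\Sigma v$ over this net [13, Chapter 4]. Thus $\Pr[\mathcal G_n^c]\le9^de^{-4d}\le d^{-2}$.

For the second claim, let $Y$, $Y_0$ and $G$ have the columns $\hat\vartheta_{(j)}$, $\vartheta_{(j)}$ and $g_j$, respectively, for $n-h<j\le n$, each multiplied by $\sqrt{\gamma^{n-j}/d}$. Then

$$Y=Y_0+G,\qquad\hat W_{n,h}=YY^\top,\qquad W_{n,h}=Y_0Y_0^\top,$$

and $\|G\|\le6$ on $\mathcal G_n$.

At most $2\,\mathrm{df}(W_{n,h})\le\bar r$ singular values of $Y_0$ exceed $1$. By Weyl's inequality, at most $\bar r$ singular values of $Y$ exceed $7$. So $h$ is feasible, and RepW selects some $h'\ge h$. Consequently,

$$Q_U\hat W_{n,h}Q_U\preceq Q_U\hat W_{n,h'}Q_U\preceq49I .$$

This gives $\|Q_UY_0\|\le7+6=13$, and so $\|Q_U(I+W_{n,h})^{1/2}\|^2\le170$. The claim follows by applying this matrix to $(I+W_{n,h})^{-1/2}v$. ∎

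### C. Proof of Lemma 3

We first show how to approximate a whole path of subspaces by one subspace.

**Lemma 5 (Covering a path).** *Let $P_0,\dots,P_K$ be orthogonal projectors, and let $0<\epsilon_1\le\dots\le\epsilon_K$. There is a subspace $U$ containing the range of $P_0$ such that $\|Q_UP_j\|\le\epsilon_j$ for all $j\ge1$ and*

$$\dim U\le\operatorname{rank}P_0+\sum_{j=1}^KD_j,\qquad D_j=\sum_i\min\Big\{1,\frac{\sigma_i((I-P_{j-1})P_j)}{\epsilon_j}\Big\}.$$

*Proof.* Let $U_0$ be the range of $P_0$, so that $Q_{U_0}P_0=0$. We construct $U_0\subseteq U_1\subseteq\cdots$ such that $\|Q_{U_j}P_j\|\le\epsilon_j$ and

$$\dim U_j+\frac{\|Q_{U_j}P_j\|_*}{\epsilon_j}\le\operatorname{rank}P_0+\sum_{l\le j}D_l .\tag{10}$$

Split the singular value decomposition of $(I-P_{j-1})P_j$ as $E_1+E_2$, where $E_1$ contains the singular values above $\epsilon_j$. Then $D_j=\operatorname{rank}E_1+\|E_2\|_*/\epsilon_j$. Let $U'$ be the sum of $U_{j-1}$ and the range of $E_1$. Since $P_j=P_{j-1}P_j+E_1+E_2$,

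$$\|Q_{U'}P_j\|_*\le\|Q_{U_{j-1}}P_{j-1}\|_*+\|E_2\|_* .$$

The tolerances are nondecreasing, so by induction (10) holds with $U'$ in place of $U_j$.

Obtain $U_j$ by adding to $U'$ the left singular vectors of $Q_{U'}P_j$ whose singular values exceed $\epsilon_j$. Each addition raises the dimension by one and lowers the nuclear norm by more than $\epsilon_j$. Thus (10) is preserved, and $\|Q_{U_j}P_j\|\le\epsilon_j$. Take $U=U_K$. ∎

**Proof of Lemma 3.** Extend the recursion by $W_j=\gamma W_{j-1}$ for $j>n$, and let

$$F=\frac1d\sum_{j\ge1}\mathrm{df}(W_j).$$

All series below converge, because their terms eventually decay geometrically.

*Step 1: the left side of Lemma 3 is at most $5F$.* We have $\min\{1,x\}\le2\log(1+x)$ and $(I+W)^{-1}\preceq(I+\gamma W)^{-1}$. By the matrix determinant lemma, the $j$th minimum in Lemma 3 is at most

$$2\big[\log\det(I+W_j)-\log\det(I+\gamma W_{j-1})\big].$$

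This expression vanishes for $j>n$. Since $W_0=0$, its sum over $j\ge1$ equals

$$2\sum_{j\ge1}\big[\log\det(I+W_j)-\log\det(I+\gamma W_j)\big]\le2\log(1/\gamma)\sum_{j\ge1}\mathrm{df}(W_j)\le4F .$$

Here we applied $\log\frac{1+\lambda}{1+\gamma\lambda}\le\frac\lambda{1+\lambda}\log\frac1\gamma$ to each eigenvalue. The terms $\mathrm{df}(W_{j-1})/d$ contribute at most $F$.

*Step 2: a bound on $F$.* Write $\mathcal I=\{s_-,\dots,s_+\}$ and $P_t=B_tB_t^\top$. Set $P_{s_++1}=0$, and $s_j=s_++1$ for $j>n$. For $t\in\mathcal I$, let

$$\sigma_{t,i}=\sigma_i((I-P_{t+1})P_t),\qquad n(t)=|\{j:s_j\le t\}| .$$

Since $\sigma_{s_+,i}=1$ for $i\le r$, definition (1) reads $J=\sum_{t\in\mathcal I}\sum_{i\le r}\log(1+\sigma_{t,i}/\delta)$.

Fix $j\ge1$. Apply Lemma 5 to the reversed path $P_{s_j},P_{s_j-1},\dots,P_{s_-}$, giving $P_t$ the tolerance $\delta e^{(j-n(t))/(4d)}$. These tolerances are nondecreasing along the reversed path. Also, $t<s_j$ if and only if $n(t)<j$. We obtain a subspace $U^{(j)}$ with

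$$\dim U^{(j)}\le r\,\mathbf 1\{j\le n\}+\sum_{t\in\mathcal I:\,n(t)<j}\ \sum_{i\le r}\min\Big\{1,\frac{\sigma_{t,i}}\delta e^{-(j-n(t))/(4d)}\Big\}.$$

For every $a\ge0$,

$$\sum_{l\ge1}\min\{1,ae^{-l/(4d)}\}\le4d\int_0^\infty\frac{2ae^{-x}}{1+ae^{-x}}\,dx=8d\log(1+a).$$

Summing over $j$ therefore gives $\sum_j\dim U^{(j)}\le nr+8dJ$.

For $l\le\min\{j,n\}$, we have $n(s_l)=l$ and $\|\theta_{s_l}\|\le1$. Hence

$$\|Q_{U^{(j)}}\theta_{s_l}\|\le\delta+\|Q_{U^{(j)}}P_{s_l}\|\le2\delta e^{(j-l)/(4d)} .$$

Using $\gamma\le e^{-1/d}$, we find

$$\sum_{j\ge1}\operatorname{tr}(Q_{U^{(j)}}W_j)\le\frac{4b\delta^2}d\sum_{l=1}^n\sum_{j\ge l}e^{-(j-l)/(2d)}\le12nb\delta^2 .$$

Finally, $W(I+W)^{-1}$ is bounded above by both $I$ and $W$. So $\mathrm{df}(W)\le\dim U+\operatorname{tr}(Q_UW)$ for every subspace $U$. It follows that $F\le8J+n(r+12b\delta^2)/d$. Together with Step 1, this proves the lemma. ∎

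### D. Proof of Lemma 4

Number the coordinates from $0$, so that $\omega_j$ occupies coordinates $1,\dots,D$. By (7), $1\le\|v_l\|\le2$. The regret of an action $x$ against a unit vector $\theta$ is $1-x^\top\theta\ge\frac12\|x-\theta\|^2$. Let $\bar R$ be the averaged expected regret. We may assume $\bar R\le KD\sqrt n$, since otherwise there is nothing to prove.

*Step 1: low regret reveals little about each sign.* Let $1\le\|v\|\le2$, and let $v'=v\pm\alpha e_i$ with $\alpha\ge0$ and $\|v'\|\ge1$. Let $\theta,\theta'$ be their normalizations. Projection onto the unit ball is nonexpansive, so $\|\theta'-\theta\|\le\alpha$. Moreover,

$$\theta'-\theta=\frac{\pm\alpha e_i+(\|v\|-\|v'\|)\theta}{\|v'\|},\qquad\big|\|v\|-\|v'\|\big|\le\alpha|e_i^\top v|+\frac{\alpha^2}2 .$$

For $x\in\mathcal A$, put $\Delta=x-\theta$, so that $\|\Delta\|\le2$. Since $x^\top(\theta'-\theta)=\Delta^\top(\theta'-\theta)-\frac12\|\theta'-\theta\|^2$,

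$$|x^\top(\theta'-\theta)|\le\alpha|e_i^\top\Delta|+\alpha\|\Delta\|\,|e_i^\top v|+\tfrac32\alpha^2 .$$

The squares of the right side, summed over $i=1,\dots,D$, are at most

$$15\alpha^2\|x-\theta\|^2+7D\alpha^4 .\tag{11}$$

Let $\mathrm{KL}_{l,i}$ be the Kullback–Leibler divergence between the laws of the history through phase $l$ under $\omega$ and under $\omega$ with the sign $\omega_{l,i}$ flipped, averaged over $\omega$. By the chain rule, it is half the expected sum of the squared differences of the mean rewards.

In phase $j\le l$, the flip changes one coordinate of $v_j$ by $\alpha=2\varepsilon|c_{j,l}|\le2\varepsilon4^{j-l}$. Summing (11) over $l\ge j$ and over all rounds gives

$$\sum_{l,i}\mathrm{KL}_{l,i}\le64\varepsilon^2\bar R+57KDn\varepsilon^4\le KD/2 .\tag{12}$$

*Step 2: low regret requires knowing the signs.* Fix a round $t$ of phase $l$. Let $\hat\omega$ minimize $\|x_t-\theta^{(l)}(\omega')\|$ over all $\omega'$ that agree with $\omega$ on $\omega_1,\dots,\omega_{l-1}$, with ties broken in a fixed order. Then

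$$\|\theta^{(l)}(\hat\omega)-\theta^{(l)}(\omega)\|\le2\|x_t-\theta^{(l)}(\omega)\| .$$

We have $v_l=\theta^{(l)}/(e_0^\top\theta^{(l)})$ and $e_0^\top\theta^{(l)}\ge1/2$. Hence

$$\|v_l(\hat\omega)-v_l(\omega)\|\le6\|\theta^{(l)}(\hat\omega)-\theta^{(l)}(\omega)\| .$$

If $\hat\omega_{l,i}\ne\omega_{l,i}$, then $v_l(\hat\omega)$ and $v_l(\omega)$ differ in coordinate $i$ by at least $2\varepsilon(1-\sum_{j\ge1}4^{-j})\ge\varepsilon$. The regret in round $t$ is therefore at least

$$\frac{\varepsilon^2}{288}\sum_{i=1}^D\mathbf 1\{\hat\omega_{l,i}\ne\omega_{l,i}\}.$$

The estimate $\hat\omega$ is a function of $x_t$ and $\omega_1,\dots,\omega_{l-1}$ only. Pair each $\omega$ with its flip at $(l,i)$. Pinsker's and Jensen's inequalities then give

$$\Pr[\hat\omega_{l,i}\ne\omega_{l,i}]\ge\tfrac12\Big(1-\sqrt{\mathrm{KL}_{l,i}/2}\Big).$$

By (12) and Jensen's inequality, the right side averages at least $1/4$ over $(l,i)$. Thus $\bar R\ge\varepsilon^2nKD/1152\gtrsim KD\sqrt n$. ∎

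### E. The Bound for Diverse Tasks in Section 6

We use the singular value estimator of [4], applied to the initial tasks. Let $n=\ell\lceil\sqrt{rS}/\ell\rceil$. If $n\ge S$, then $S=O(r)$. In that case, querying every coordinate of every task costs $O(Sd\sqrt N)=O(d\sqrt{rT})$ by (9).

Otherwise $n=\Theta(\sqrt{rS})$. In each of the first $n$ tasks, query every coordinate once and then commit. Collect the estimates in a $d\times n$ matrix $Y=Y_0+G$, where $Y_0=[\vartheta_1,\dots,\vartheta_n]$. Let $U$ be the span of the top $r$ left singular vectors of $Y$. In each later task, query an orthonormal basis of $U$ and then commit.

Since $Y_0$ has rank $r$, we have $\|Q_UY\|\le\|G\|$, and hence $\|Q_UY_0\|\le2\|G\|$. Diversity gives $Y_0Y_0^\top\succeq(nb\nu/r)BB^\top$. Therefore, for every $s$,

$$\|Q_U\vartheta_s\|^2\le b\|Q_UB\|^2\le\frac{4r\|G\|^2}{n\nu}.$$

The net argument of Appendix B, without discounting, gives $\mathbb E\exp(\|G\|^2/8)\le9^de^{n/2}$. Thus $\mathbb E\|G\|^2\lesssim d+n$. By (9), the expected regret is

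$$O\Big(\sqrt N\Big(nd+Sr+\frac{Sr(d+n)}{n\nu}\Big)\Big)=O\big(Sr\sqrt N+d\sqrt{rT}\big).\qquad∎$$
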